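# THE SPAN CRITERION FOR QUERY IDENTIFICATION BY CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The responses of an unknown Markov kernel to finitely many input laws determine its response to a further law, whatever the kernel, precisely when that law is a linear combination of the others. This is the main theorem of *In-Context Learning of Anonymous Matrix Operators* (Anonymous, 2026). Its proof there obtains a separating function from a lemma on linear functionals and converts that function into two perturbed kernels. We give a shorter proof that needs neither step. For linearly independent inputs, the attainable response probabilities form a convex set of full dimension, so one response can move while the others stay fixed. The proof is self-contained and holds on arbitrary measurable spaces.

## 1 INTRODUCTION

Let a demonstration input be a bit that equals one with probability $1/3$, and let a query input equal one with probability $2/3$. For a rule that returns a bit, record its two probabilities of returning one. The four deterministic rules give
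$$(0,0),\qquad (1/3,\,2/3),\qquad (2/3,\,1/3),\qquad (1,1).$$
Among these points, the first coordinate determines the second. Choosing a rule at random fills in the parallelogram they span, and the determination is lost: a demonstrated response of $1/2$ allows any query response in $[1/4,3/4]$. The ambiguity is visible without that calculation, because a parallelogram of positive area contains a vertical segment.

The same observation proves the general theorem. Outside the span of the demonstrations, the query adds a dimension to the set of attainable responses. Convexity then supplies a segment in the query direction.

We first fix the setting and describe the existing arguments. We then prove the theorem, and finally note two restricted classes of kernels to which the same proof applies.

## 2 Task and Related Work

**Kernels and identification.** Let $P_1,\dots,P_K,P_q$ be probability laws on a measurable space $\mathcal X$. A Markov kernel $\mathsf K$ from $\mathcal X$ to a measurable space $\mathcal Y$ sends a law $P$ to the response
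$$(\mathsf KP)(B)=\int \mathsf K(x,B)\,P(dx). \tag{1}$$
The query $P_q$ is *uniformly identified* if all kernels $\mathsf K_1,\mathsf K_2$ satisfy
$$\mathsf K_1P_i=\mathsf K_2P_i\quad(1\le i\le K)\qquad\Longrightarrow\qquad \mathsf K_1P_q=\mathsf K_2P_q. \tag{2}$$
We call a kernel *binary* if its output space is $\{0,1\}$. Its response to $P$ is described by one number, the success probability $(\mathsf KP)\{1\}$.

**Relation to prior work.** The span criterion is Theorem 3.1 of Anonymous (2026), whose Appendix C.2 contains the simplest earlier proof we know. That proof treats the laws as functionals on bounded measurable functions. By factoring one functional through the others and extending the factor linearly, it shows that a query outside the span admits a bounded $f$ with $\int f\,dP_i=0$ for all $i$ and $\int f\,dP_q\ne0$. It then rescales $f$ and verifies that the weights $(1\pm\epsilon f)/2$ define two kernels violating (2). We retain its sufficiency argument and its use of two fixed output laws. For finite state spaces, Li (2026, Appendix A.4) treats a related row-space condition, also by perturbing a kernel.

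The convex set in our proof is classical. It is the range of the expectations of randomized tests, studied in connection with vector measures and the Neyman–Pearson lemma (Lyapunov, 1940; Dantzig & Wald, 1951). The closest classical result is Corollary 3.6.1 of Lehmann & Romano (2005). For $P_q$ outside the span and $0<\alpha<1$, it gives a test with expectation $\alpha$ under every $P_i$ and a larger expectation under $P_q$. Comparing this test with the constant test already yields necessity. Its proof finds an interior point of the $K$-dimensional range by induction and then applies the generalized Neyman–Pearson lemma. The freedom afforded by linearly independent measures is also familiar in fair division (Barbanel, 1996; Chèze & Amodei, 2017).

We claim no novelty for these geometric ingredients. The simplification is to work in dimension $K+1$, where *any* interior point refutes (2), so that no particular test or kernel has to be found. Table 1 compares the arguments.

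Table 1: Proofs that the span condition is necessary.

| Argument | Auxiliary result | Remaining work |
|---|---|---|
| Lehmann & Romano (2005) | Generalized Neyman–Pearson lemma | Pass to densities, induct on $K$, apply the optimality condition |
| Anonymous (2026) | Separation lemma for bounded functions | Rescale, form two perturbations, check that they are kernels, compute their responses |
| This note | None | Observe that a convex set contains zero and a basis |

## 3 Why Is the Span Necessary?

**Theorem 3.1** (Span criterion; Anonymous, 2026). *Assume that $\mathcal Y$ carries two distinct probability laws $\nu_0,\nu_1$. Then $P_q$ is uniformly identified if and only if $P_q=\sum_i a_iP_i$ for some real numbers $a_i$. For any such coefficients, every kernel satisfies $\mathsf KP_q=\sum_i a_i\,\mathsf KP_i$.*

*Proof.* The integral (1) is linear in $P$, which gives the last assertion and sufficiency.

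Now let $P_q$ lie outside the span. By the same linearity, deleting a $P_i$ spanned by the other demonstration inputs does not affect (2). We may therefore take $P_1,\dots,P_K,P_q$ linearly independent. It suffices to violate (2) with binary kernels, since replacing the output bit $b$ by a draw from $\nu_b$ turns success probability $p$ into the law $\nu_0+p(\nu_1-\nu_0)$, which determines $p$. Put
$$Z=\Big\{\big((\mathsf KP_1)\{1\},\dots,(\mathsf KP_K)\{1\},(\mathsf KP_q)\{1\}\big):\ \mathsf K\text{ binary}\Big\}\subseteq\mathbb R^{K+1}. \tag{3}$$

Mixtures of kernels are kernels, so $Z$ is convex. For each measurable $A\subseteq\mathcal X$, the deterministic rule $x\mapsto\mathbf 1_A(x)$ contributes the point
$$v(A)=\big(P_1(A),\dots,P_K(A),P_q(A)\big).$$
These points span $\mathbb R^{K+1}$, because a nonzero vector orthogonal to all of them would be a linear dependence among the laws. Thus $Z$ contains $v(\varnothing)=0$ and a basis $z_1,\dots,z_{K+1}$, and hence the nonempty open simplex $\{\sum_j t_jz_j: t_j>0,\ \sum_j t_j<1\}$. Any nonempty open set contains two points that differ only in the last coordinate. The corresponding kernels agree on every $P_i$ and disagree on $P_q$. □

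The hypotheses are those of the original theorem. In particular, the laws may have atoms or be linearly dependent, and neither space needs a topology or measurable singletons.

## 4 Restricted Mechanisms

The last step used only that $Z$ is convex, contains zero, and spans $\mathbb R^{K+1}$. Smaller classes of kernels can have the same three properties. The following consequence is not needed for Theorem 3.1.

**Corollary 4.1** (Monotone and deterministic responses). *The span condition remains necessary and sufficient when (2) is required only within either of these classes:*

*(a) binary kernels on $\mathcal X=\mathbb R^d$, with its Borel sets, for which $\mathsf K(x,\{1\})$ is nondecreasing in each coordinate of $x$;*

*(b) measurable maps $\mathcal X\to\{0,1\}$, provided $P_1,\dots,P_K,P_q$ are atomless.*

*Proof.* Sufficiency and the deletion of redundant inputs are valid for every class of kernels. It remains to check the three properties for linearly independent laws, with (3) restricted to the given class.

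(a) The class is closed under mixtures. It contains the zero rule and the indicators of the orthants $A_t=\prod_j[t_j,\infty)$. These orthants are closed under finite intersections, generate the Borel sets, and include a sequence increasing to $\mathbb R^d$. By the $\pi$–$\lambda$ theorem, a finite signed measure that vanishes on all of them is zero. A nonzero vector orthogonal to every $v(A_t)$ would therefore be a linear dependence among the laws, so these points span.

(b) Here $Z=\{v(A):A\text{ measurable}\}$, which contains zero and spans as before. Lyapunov's theorem (1940) states that, for finite atomless measures $\mu_1,\dots,\mu_n$ on a common measurable space, the set of vectors $(\mu_1(A),\dots,\mu_n(A))$ over measurable $A$ is convex. Hence $Z$ is convex. □

The perturbed kernels of the original proof do not directly give either statement. Their weights $(1\pm\epsilon f)/2$ lie strictly between zero and one, and both are nondecreasing only when $f$ is constant. The example in the introduction shows that atomlessness cannot be dropped from (b).

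## 5 Discussion and Limitations

The span criterion follows from two properties of Markov kernels: they can report any event, and they can be mixed. The first makes the response vectors span, and the second makes them fill an open set. The original proof is already short, and both proofs use some finite-dimensional linear algebra. Here it is confined to choosing bases and to the fact that a proper subspace of $\mathbb R^{K+1}$ has a nonzero normal vector. The saving is the removal of the separation lemma together with the perturbation built on it.

Like the original, the argument addresses identification uniformly over a class of kernels. It does not decide whether one particular list of observed responses determines the query, and it gives no finite-sample bound. The affine-Gaussian and learning results of Anonymous (2026) are separate and are not treated here.

## REFERENCES

Anonymous. In-context learning of anonymous matrix operators. Manuscript under review for ICLR 2027, 2026.

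Julius B. Barbanel. Super envy-free cake division and independence of measures. *Journal of Mathematical Analysis and Applications*, 197(1):54–60, 1996.

Guillaume Chèze and Luca Amodei. How to cut a cake with a Gram matrix. *arXiv:1707.02871*, 2017.

George B. Dantzig and Abraham Wald. On the fundamental lemma of Neyman and Pearson. *Annals of Mathematical Statistics*, 22(1):87–93, 1951.

Erich L. Lehmann and Joseph P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

Fu Li. Observable-aligned learning: Estimation under distributional and dynamical constraints. *arXiv:2612.05448*, 2026.

Aleksei A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 4(6):465–478, 1940.
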